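\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\allowdisplaybreaks
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate,1]{label={\upshape(\roman*)}}

\title{Recovery at linear sparsity from Gabor frames built from difference sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The known guarantees for Basis Pursuit in a Gabor frame of $\C^N$ stop at sparsity of order $N/\log N$, which is also the limit for Gaussian matrices of the same size. Bojarovska and Paternostro observed that a quadratic difference set performs as well as Alltop and random generators, in spite of its large coherence, and asked why. We first show that all three generators have a recovery threshold of order $N/\log N$. We then show that the logarithm can be removed. For every large $N$ we combine difference sets of different sizes into one explicit real generator, for which Basis Pursuit recovers all signals on almost every support of size $cN$. This order is optimal for any generator and any recovery method.
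\end{abstract}
\maketitle

\section{Introduction}

A Gabor frame consists of the $N^2$ time-frequency shifts of a vector $g\in\C^N$. Finding a sparse expansion in such a frame is the same as identifying a channel with few delay-Doppler paths from its response to the probing signal $g$ \cite{PRT}. The basic design question is how many terms can be recovered by $\ell_1$ minimization, also called Basis Pursuit (BP), when $g$ is chosen as well as possible.

All answers known to us lose a logarithm. For the Alltop vector, random supports of size $cN/\log N$ with random phases are recovered \cite{PRT}. For a random generator, Pfander and Rauhut \cite{PR} obtained the same order for any fixed signal, and the restricted isometry property holds with a few more logarithms \cite{KMR}. For related results on model selection see \cite{BCJ}. The loss looks natural, since BP with a Gaussian $N\times N^2$ matrix fails beyond the order $N/\log N$ \cite{DT}. Linear sparsity on random supports was recently established for many structured matrices \cite{C1,C2}, but only when the number of columns is proportional to the number of rows.

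Bojarovska and Paternostro \cite{BP} proposed characteristic functions of difference sets as generators. For the quadratic residues the mutual coherence tends to $1/2$, and yet in their experiments this generator was as good as the Alltop and random vectors. They left the explanation open. In the first part of the paper we prove that, for each of these three generators, BP succeeds on random signals below $cN/\log N$ and fails above a large multiple of $N/\log N$ (Theorem \ref{th:log}).

In the second part we prove our main result, Theorem \ref{th:main}: \emph{there is an explicit generator for which BP recovers every signal on almost every support of size $cN$.} The recovery is stable, with a loss of $N^\varepsilon$. Since more than $N$ vectors in $\C^N$ are dependent, this determines the best possible order for Gabor frames. It also shows that a deterministic Gabor frame can outperform Gaussian matrices by an unbounded factor. The constant $c$ is extremely small, and the result is an asymptotic one.

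The new frame has coherence tending to one. As in the fusion frame of \cite{BP}, we group its elements according to their translation. The generator is chosen so that the $N$ modulations in one group behave like samples of a smooth function on a torus of fixed dimension. A typical term of the signal then needs only a bounded number of coordinates. Terms which collide are passed on to larger and weaker pieces of the generator. The main difficulty is that all translations and all pieces share the same $N$ coordinates, so that a larger piece collects the contributions of unboundedly many terms. We cancel these contributions by a multiscale property of random sets (Proposition \ref{pr:tree}).

Several ingredients have earlier sources. Barvinok, Lee and Novik \cite{BLN} used trigonometric curves to construct, for fixed $k$, centrally symmetric polytopes with arbitrarily many vertices of which most $k$-subsets span faces. Interpolation by a kernel and its derivatives comes from super-resolution \cite{CF}. Proposition \ref{pr:tree} is in the spirit of Kashin representations \cite{LV}, and Gaussian comparison is applied to random supports in \cite{C1}. Passing exceptional regions to the next scale is a standard device in percolation theory.

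Section \ref{sec:one} contains the notation and the analysis of the three classical generators. In Section \ref{sec:many} we construct the new generator, prove the result on random sets, distribute the translations among the scales, and build the dual certificate.

\section{Gabor systems generated by a single difference set}\label{sec:one}

\subsection{Background}
We write $e(x)=e^{2\pi ix}$, $T_tg(z)=g(z-t)$ and $M_jg(z)=e(jz/N)g(z)$, with indices in $\Z_N$. Inner products are linear in the first argument.

\begin{definition}
For $g\in\C^N$ and $\xi=(t,j)\in\Z_N^2$ let $g_\xi=T_tM_jg$. The \emph{Gabor system} $\Phi_g$ is the $N\times N^2$ matrix with columns $g_\xi$. A \emph{random support of mean size $k$} is a set $S\subset\Z_N^2$ which contains each point independently with probability $k/N^2$.
\end{definition}

Reversing the order of $T_t$ and $M_j$ multiplies the columns by unimodular numbers, which affects none of our statements. Every Gabor system is tight: $\Phi_g\Phi_g^*=N\|g\|_2^2I$. Given $y\in\C^N$ and $\eta\ge0$, Basis Pursuit is the problem
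\begin{equation}\label{eq:bp}
\min\|x'\|_1\quad\text{subject to}\quad\|\Phi_gx'-y\|_2\le\eta .
\end{equation}
We say that BP \emph{recovers} $x$ if $x$ is the only solution for $y=\Phi_gx$ and $\eta=0$.

Recovery depends only on the support $S$ and the phases $s_\xi=x_\xi/|x_\xi|$. Indeed, if $x'$ has the same support and phases and $\|x'+h\|_1\le\|x'\|_1$, then $\|x+\tau h\|_1\le\tau\|x'+h\|_1+\|x-\tau x'\|_1\le\|x\|_1$ for small $\tau>0$. Recovery holds if the $g_\xi$, $\xi\in S$, are linearly independent and there is a \emph{certificate} $v$, that is, a vector with $\ip{v}{g_\xi}=s_\xi$ on $S$ and $|\ip{v}{g_\xi}|<1$ off $S$ \cite[Theorem 4.26]{FR}.

We use Weil's bounds in two forms \cite[Chapter II]{Sch}. If $f\in\F_p[X]$ and $1\le\deg f<p$, then $|\sum_xe(f(x)/p)|\le(\deg f-1)\sqrt p$. If $q$ is odd, $\chi$ is the quadratic character of $\F_q$, $\psi$ is any additive character, and $f\in\F_q[X]$ is monic and not a square, then $|\sum_x\chi(f(x))\psi(x)|\le(\deg f)\sqrt q$.

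\subsection{Filters and the recovery threshold}
Large coherence does no harm when a second vector can be used to test the frame elements. This is the idea of mismatched filters in radar and of sensing dictionaries \cite{SV}.

\begin{definition}
Let $g,b\in\C^N$ be unit vectors and $A\ge1$. We call $b$ an \emph{$A$-filter} for $g$ if
\begin{enumerate}
\item $|\ip bg|\ge1/A$, and $b=\Phi_gz$ for some $z$ with $\|z\|_1\le A$;
\item $|\ip b{b_\xi}|$ and $|\ip b{g_\xi}|$ are at most $\mu:=A\sqrt{\log N/N}$ for all $\xi\ne0$.
\end{enumerate}
\end{definition}

\begin{proposition}
Let $N\ge7$ be a prime with $N\equiv3\pmod4$. The following vectors, once normalized, have $A$-filters with an absolute constant $A$: the Alltop vector $e(z^3/N)$; with probability $1-o(1)$, a vector with independent entries uniform on the unit circle; and the characteristic function $\one_\mK$ of the difference set $\mK$ of nonzero squares.
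\end{proposition}

\begin{proof}
In the first two cases take $b=g$ and use the coherence bounds $N^{-1/2}$ and $O(\sqrt{\log N/N})$, see \cite{PRT}. In the third case let $\chi$ be the Legendre symbol and $b=\chi/\sqrt{N-1}$. Since $2\cdot\one_\mK=\one+\chi-\delta_0$, condition (ii) follows from Weil's bound; when $t=0$ one uses $\sum_z\chi(z)^2e(jz/N)=-1$ for $j\neq 0$. Condition (i) follows from $\ip bg=1/\sqrt2$ and the identities $\one=|\mK|^{-1}\sum_tT_t\one_\mK$ and $\delta_0=N^{-1}\sum_jM_jT_{-1}\one_\mK$.
\end{proof}

\begin{theorem}\label{th:log}
Let $g$ have an $A$-filter. Let $x$ have a random support of mean size $k\le N$ and independent uniform phases. There are $c,C>0$, depending only on $A$, such that as $N\to\infty$:
\begin{enumerate}
\item if $k\le cN/\log N$, then BP recovers $x$ with probability $1-o(1)$;
\item if $k\ge N/\log N$, then BP recovers $x$ with probability at most $C\sqrt{N/(k\log N)}+o(1)$.
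\end{enumerate}
\end{theorem}

\begin{proof}
Let $(f,f')$ be $(b,g)$ or $(g,b)$. With probability $1-o(1)$,
\begin{equation}\label{eq:bern}
\Big|\sum_{\zeta\in S}\ip{f_\zeta}{f'_\xi}\overline{\ip{f_\zeta}{f'_{\xi'}}}-\frac kN\ip{f'_{\xi'}}{f'_\xi}\Big|\le N^{-0.495}\qquad\text{for all }\xi,\xi'\notin S.
\end{equation}
To see this, apply Bernstein's inequality to the sum over $S\setminus\{\xi,\xi'\}$. Its terms are bounded by $\mu^2$, its variance is at most $k\mu^4$, and by tightness its mean is the subtracted term up to $O(k/N^2)$.

(i) Let $\beta=\ip bg$ and $H=\beta^{-1}\Phi_g^*\Phi_b-I$. This matrix has zero diagonal, entries bounded by $A\mu$, rows and columns of length at most $A\sqrt N$, and norm at most $AN+1$. We use the following estimate of Tropp \cite{Tr}. If $G$ is a Hermitian $n\times n$ matrix with zero diagonal, $S$ contains each index independently with probability $\rho$, and $q=2\log n$, then the principal submatrix $G_S$ satisfies
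\[
(\E\|G_S\|^q)^{1/q}\le C\big(q\max_{\xi,\zeta}|G_{\xi\zeta}|+\sqrt{\rho q}\max_\zeta\|G\delta_\zeta\|_2+\rho\|G\|\big).
\]
Applied to $(H+H^*)/2$ and $(H-H^*)/2i$, it gives $\|H_S\|\le1/2$ with probability $1-o(1)$ when $c$ is small. In particular the $g_\xi$, $\xi\in S$, are linearly independent.

Put $a=(I+H_S)^{-1}s$ and $v=\beta^{-1}\sum_{\zeta\in S}a_\zeta b_\zeta$. Then $\ip v{g_\xi}=s_\xi$ on $S$. For $\xi\notin S$, the number $\ip v{g_\xi}$ is a linear form in $s$. By \eqref{eq:bern}, its coefficient vector has squared length at most $4A^2(k/N+N^{-0.495})\le1/(20\log N)$. Hoeffding's inequality gives $\Prob(|\ip v{g_\xi}|\ge1)\le4N^{-5}$, so $v$ is a certificate with probability $1-o(1)$.

(ii) We may assume that the nonzero entries of $x$ are standard complex Gaussians. Fix $S$ satisfying \eqref{eq:bern} and $|S|\le2k$, and let $y=\Phi_gx$ and $Z_\xi=\ip y{b_\xi}$. For $\xi\notin S$ these variables are Gaussian, with variances $\sigma_\xi^2=(1+o(1))k/N$ and correlations of modulus at most $N^{-0.49}$.

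Let $Z$ be a standard complex Gaussian, $\tau^2=0.1\log N$, and $m=\E|Z|^2\one_{|Z|>\tau}\ge N^{-0.1}$. Put $z_\xi=m^{-1}Z_\xi\one_{|Z_\xi|>\tau\sigma_\xi}$ off $S$ and $z_\xi=0$ on $S$. The function $\psi(Z)=Z-m^{-1}Z\one_{|Z|>\tau}$ commutes with rotations, is orthogonal to $Z$ and $\bar Z$, and has $\E|\psi|^2\le1/m$. Its Hermite expansion therefore starts in degree three. By Mehler's formula, $|\E\psi(Z)\overline{\psi(Z')}|\le|\rho|^3/m$ when $Z$ and $Z'$ have correlation $\rho$. Hence
\[
\E\Big\|\sum_{\xi\notin S}(Z_\xi-z_\xi)b_\xi\Big\|_2^2\le\frac{2k}{Nm}\big(N^2+N^4\mu N^{-1.47}\big)\le4kN^{1.14}.
\]
Also $\|\sum_{\xi\in S}Z_\xi b_\xi\|_2\le(1+2k\mu)\|y\|_2$ and $\E\|y\|_2^2\le2k$. Since $\sum_\xi Z_\xi b_\xi=Ny$, the residual $y'=y-N^{-1}\Phi_bz$ satisfies $\E\|y'\|_2^2\le CkN^{-0.86}$.

Now $y=\Phi_b(N^{-1}z+N^{-1}\Phi_b^*y')$, where $\E|z_\xi|\le\sigma_\xi/\tau$ and $\|N^{-1}\Phi_b^*y'\|_1\le\sqrt N\|y'\|_2$. Each $b_\xi$ is a combination of columns of $\Phi_g$ with coefficients of $\ell_1$ norm at most $A$. Thus $y=\Phi_gx'$ with $\E\|x'\|_1\le C\sqrt{kN/\log N}$. On the other hand, $\|x\|_1\ge k/2$ with probability $1-o(1)$. Markov's inequality completes the proof.
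\end{proof}

\begin{remark}
Part (i) was known for the Alltop and random vectors \cite{PRT,PR}. The theorem gives the common order of the three thresholds observed in \cite{BP}. It does not compare their constants.
\end{remark}

\section{Gabor systems coming from a sequence of difference sets}\label{sec:many}

We now turn to the generator which removes the logarithm.

\begin{theorem}\label{th:main}
For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that, for all $N\ge N_0$, the unit vector $g\in\R^N$ of Definition \ref{def:g} has the following property. Let $S$ be a random support of mean size $k\le cN$. Then, with probability at least $1-\exp(-N^c)$, for all $x\in\C^{N^2}$, $\eta\ge0$ and $y$ with $\|y-\Phi_gx\|_2\le\eta$, every solution $\hat x$ of \eqref{eq:bp} satisfies
\[
\|\hat x-x\|_1\le N^\varepsilon\big(\|x_{S^c}\|_1+\sqrt N\,\eta\big).
\]
In particular, BP recovers every vector supported in $S$.
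\end{theorem}

The conclusion passes from $S$ to its subsets. It therefore also holds for a uniformly chosen support of any fixed size at most $cN/2$, with an additional failure probability exponentially small in $N$.

\subsection{Definition and basic properties}
Fix
\[
r=21,\qquad d=\max\{10^6,\lceil3/\varepsilon\rceil\},\qquad D=r+d.
\]
From now on $C$ denotes constants depending only on $d$. We take $R_*$ large in terms of $d$, then $c=\min\{(2R_*)^{-300000},1/(2d)\}$, and finally $N$ large. Constants and logarithms are absorbed into powers of numbers exceeding $R_*/2$ without further comment.

Let $B$ be the power of two with $N^{1/d}\le B<2N^{1/d}$. Starting from $B^3$, apply the map $2^s\mapsto2^{\lfloor s/1000\rfloor}$ repeatedly and keep the terms which are at least $R_*$. In increasing order, these are the \emph{scales} $R_1<\dots<R_L=B^3$. They satisfy
\[
R_*\le R_1<(2R_*)^{1000},\qquad R_\ell^{1000}\le R_{\ell+1}<(2R_\ell)^{1000}.
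\]
With $W=2R_L$, put
\[
\mathbf u=(1,W,\dots,W^{r-1},\,1,B,\dots,B^{d-1})\in\Z^D,
\]
and define $\iota(n)=n\cdot\mathbf u\in\Z_N$ for $n\in\Z^D$, and $\theta_j=j\mathbf u/N\in(\R/\Z)^D$ for $j\in\Z_N$. Thus $e(j\iota(n)/N)=e(n\cdot\theta_j)$. We write $|\theta|$ for the distance to zero in the maximum metric of the torus. Since $W^r<N$,
\begin{equation}\label{eq:inj}
x\mapsto\iota(x,0)\text{ is injective on }\Z^r\cap(-R_L,R_L)^r.
\end{equation}
We will not need injectivity of $\iota$ in the other coordinates.

For each level $\ell$, let $p=p_\ell$ be the largest prime below $R_\ell$ with $p\equiv3\pmod4$. Then $p>R_\ell/2$. We identify $\F_p$ with $I=\{-\frac{p-1}2,\dots,\frac{p-1}2\}$ and, by any choice of basis, $\F_{p^r}$ with $I^r$. The nonzero squares of $\F_{p^r}$ form a quadratic difference set $\mK_\ell$, and we put $\sigma=2\cdot\one_{\mK_\ell}-1$. Let
\[
E_\ell=\{(x,y,y^2,\dots,y^d):x\in I^r,\ y\in\F_p\setminus\{0\}\}\subset I^D,\qquad\phi(x,y,\dots,y^d)=\sigma(x^2-y).
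\]
The last $d$ coordinates run through one of Korobov's $p$-sets from numerical integration, with the origin removed. The level of $p$, $I$, $\sigma$ and $\phi$ will be clear from the context.

\begin{definition}\label{def:g}
The generator is $g=\tilde g/\|\tilde g\|_2$, where
\[
\tilde g=\sum_{\ell=1}^Lg^{(\ell)},\qquad g^{(\ell)}=\frac{p_\ell^4}{|E_\ell|}\sum_{n\in E_\ell}\phi(n)\,\delta_{\iota(n)}.
\]
\end{definition}

This vector can be computed in time polynomial in $N$. We have $\|g^{(\ell)}\|_1\le p_\ell^4$, and $\|g^{(\ell)}\|_\infty\le p_\ell^{-17}$ by \eqref{eq:inj}. Hence $\|g^{(\ell)}\|_2\le p_\ell^{-13/2}$ and $\|\tilde g\|_2\le1$. We will construct certificates for $\tilde g$, which in particular shows that $\tilde g\ne0$.

For $v\in\C^N$ and $t\in\Z_N$ define the trigonometric polynomials
\[
f_t^\ell[v](\theta)=\frac{p_\ell^4}{|E_\ell|}\sum_{n\in E_\ell}\phi(n)\,v(t+\iota(n))\,e(-n\cdot\theta),\qquad f_t[v]=\sum_{\ell=1}^Lf_t^\ell[v].
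\]
Writing $\|f\|_{C^2}=\max_{|\alpha|\le2}\|\partial^\alpha f\|_\infty$, we have
\begin{equation}\label{eq:basic}
\ip v{T_tM_j\tilde g}=f_t[v](\theta_j),\qquad\|f_t^\ell[v]\|_{C^2}\le Cp_\ell^6\|v\|_\infty.
\end{equation}

We next collect the arithmetic properties of the construction. A \emph{wave} on $I^m$, $m\le D$, is a function $\one_J(n)(n/p)^\alpha e(n\cdot\theta)$, where $J$ is a box, $|\alpha|\le3$ and $\theta\in\R^m$.

\begin{proposition}\label{pr:arith}
The following hold, where $p=p_\ell$ and $\ell$ is any level.
\begin{enumerate}
\item If $j\ne j'$, then $|\theta_j-\theta_{j'}|\ge1/(2B)$. For each $j$ and $\rho>0$, at most $C\rho^dN$ indices $j'\ne j$ satisfy $|\theta_j-\theta_{j'}|\le\rho$.
\item A wave on $I^m$ is a combination of characters of $\F_p^m$ whose coefficients have absolute sum at most $C\log^mp$.
\item The averages of a wave over $E_\ell$ and over $I^D$ differ by at most $Cp^{-1/2}\log^Dp$.
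\item If $y,y'\in\F_p\setminus\{0\}$, $h\in\F_{p^r}$, $(h,y)\ne(0,y')$, and $F$ is a wave on $I^r$, then
\[
\Big|\sum_{x\in I^r}\sigma((x+h)^2-y)\,\sigma(x^2-y')F(x)\Big|\le Cp^{r/2}\log^rp.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $a\ge1/N$ be the distance from $(j-j')/N$ to $\Z$. If the last $d$ coordinates of $\theta_j-\theta_{j'}$ were all closer than $1/(2B)$ to zero, we would obtain successively $B^ma<1/(2B)$ for $m=0,\dots,d-1$. This contradicts $B^d\ge N$. The points are thus already separated in these $d$ coordinates, and the count follows by comparing volumes.

For (ii), a wave is a product of one-dimensional waves. By partial summation, the normalized Fourier coefficient of such a factor at $\lambda\in\F_p$ is at most $C\min\{1,(p|\theta-\lambda/p|)^{-1}\}$. These bounds sum to at most $C\log p$.

For (iii), a nontrivial character of $\F_p^D$ has average zero over $E_\ell$ if it depends on $x$. Otherwise its average is $O(dp^{-1/2})$, by Weil's bound. Now use (ii).

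For (iv), the polynomials $(X+h)^2-y$ and $X^2-y'$ are monic, squarefree and distinct, so their product is not a square. Replacing $\sigma$ by the quadratic character changes at most four terms. The claim follows from Weil's bound and (ii).
\end{proof}

\subsection{Vectors supported on a random set}
The second bound in \eqref{eq:basic} grows with $\ell$, so a vector designed for a low level may be strongly correlated with a high one. The next result removes such correlations by a uniformly small correction. What matters is that the correction does not grow with the number of levels, and that the exceptions are determined locally.

Let $\mP_0,\dots,\mP_h$ be partitions of a finite set $\Omega$, each refining the next, where $\mP_0$ consists of the singletons. For $m\ge1$, suppose that every cell $P\in\mP_m$ has at most $n_m$ points, and put $n_0=1$. Suppose also that $P$ carries a family $\mD_P$ of at most $K_m$ functions $\Omega\to[-1,1]$ supported in $P$, where $K_m\ge2$. Given numbers $\lambda_m>0$, put
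\[
\omega_m=\lambda_m^{-1}\sqrt{n_{m-1}n_m\log(2K_m)}.
\]

\begin{proposition}\label{pr:tree}
Assume $\sum_m\omega_m\le1/80$. Let $X\subset\Omega$ contain the points independently, each with probability at most $\rho\le1$. Then each cell $P\in\mP_m$, $m\ge1$, can be declared \emph{good} or \emph{bad}, depending only on $X\cap P$, so that:
\begin{enumerate}
\item $\Prob(P\text{ is bad})\le\exp(-1/(128\omega_m^2))$;
\item for every $u:\Omega\to[-1,1]$ which is supported in $X$ and vanishes on all bad cells, there is $w\in\R^\Omega$ with
\[
\|w\|_\infty\le\rho+80\sum_m\omega_m,\qquad|\ip{u+w}\psi|\le4\lambda_m\quad(\psi\in\mD_P,\ P\in\mP_m,\ m\ge1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For $P\in\mP_m$ and $z\in\operatorname{span}\mD_P$ let
\[
\|z\|_P=\lambda_m\min\Big\{\sum_\psi|a_\psi|:z=\sum_{\psi\in\mD_P}a_\psi\psi\Big\}.
\]
Suprema and infima over $z$ refer to this span. Put $\eta_m=40\omega_m$ and $\Theta_m=\prod_{i\le m}(1+\eta_i)$. Then $\Theta_m\le1+80\sum_i\omega_i\le2$.

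\emph{Step 1: the recursion.} For every cell $P$ we construct a deterministic seminorm $\nu_P$ on $\R^P$ and a positively homogeneous function $F_P:\R^P\to\R$, determined by $X\cap P$, such that for all fixed $y,y'$
\begin{equation}\label{eq:ind}
\nu_P\le\Theta_m\|\cdot\|_1,\qquad|F_P(y)-F_P(y')|\le\nu_P(y-y'),\qquad\E F_P(y)\le0.
\end{equation}
For a singleton $\{x\}$ take $\nu(y)=|y|$ and $F(y)=(\one_{x\in X}-\rho)|y|$.

Now let $P\in\mP_m$, $m\geq 1$, and drop the index $m$ from $\eta,\omega,\lambda$. Summing over the cells $Q\in\mP_{m-1}$ contained in $P$, put
\[
G(y)=\sum_QF_Q(y|_Q),\qquad\nu(y)=\sum_Q\nu_Q(y|_Q).
\]
The terms of $G$ are independent. Call $P$ good if $G(z)\le\frac12\|z\|_P$ for all $z$. Define
\[
\nu_P(y)=\inf_z\big[(1+\eta)\nu(y+z)+2\|z\|_P\big],\qquad F_P(y)=\sup_z\big[G(y+z)-\eta\nu(y+z)-2\|z\|_P\big],
\]
except that $F_P=0$ when $P$ is bad. For a good cell $F_P(0)=0$. The first two properties in \eqref{eq:ind} follow from the triangle inequality. The third is proved in Step 3.

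\emph{Step 2: bad cells are rare.} For fixed $y$ and $a\ge0$ we claim that
\begin{equation}\label{eq:sf}
\E\sup_{\|z\|_P\le a}G(y+z)\le8a\omega.
\end{equation}
Since $\E G\le0$ pointwise, symmetrization bounds the left side by
\[
\sqrt{2\pi}\;\E\sup_{\|z\|_P\le a}\sum_Q\gamma_QF_Q((y+z)|_Q),
\]
with independent standard Gaussians $\gamma_Q$. Given $X$, the increment of this process between $z$ and $z'$ has variance at most $\sum_Q4\|(z-z')|_Q\|_1^2\le4n_{m-1}\|z-z'\|_2^2$. By the Sudakov--Fernique inequality we may replace the process by $2\sqrt{n_{m-1}}\ip\gamma z$, with $\gamma$ standard Gaussian in $\R^P$. Finally, $\E\sup_{\|z\|_P\le a}\ip\gamma z\le(a/\lambda)\sqrt{2n_m\log(2K_m)}$. As $4\sqrt\pi<8$, this proves \eqref{eq:sf}.

In particular, $\sup_{\|z\|_P\le1}G(z)$ has mean at most $1/4$. Changing $X\cap Q$ changes it by at most $4|Q|/\lambda$, and the squares of these numbers sum to at most $16\omega^2$. McDiarmid's inequality gives (i). We note that the bound in (i) is at most $128\omega^2\le4\omega$.

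\emph{Step 3: the expectation.} Fix $y$. Let $z_0$ minimize $\eta\nu(y+z)+\|z\|_P$, and put $y_0=y+z_0$ and $s=\nu(y_0)$. These are deterministic. For every $z$, with $z'=z-z_0$, minimality gives
\begin{align*}
G(y+z)-\eta\nu(y+z)-2\|z\|_P&\le G(y+z)-\|z\|_P-\|z_0\|_P-\eta s\\
&\le G(y_0+z')-\|z'\|_P-\eta s.
\end{align*}
Let $Z=\sup_{\|z'\|_P\le4s}G(y_0+z')$, so that $Z\ge G(y_0)\ge-s$. If $P$ is good and $\|z'\|_P>4s$, then
\[
G(y_0+z')-\|z'\|_P\le s-\tfrac12\|z'\|_P<-s\le Z.
\]
Hence $F_P(y)\le Z-\eta s$ when $P$ is good. When $P$ is bad, $F_P(y)=0\le Z-\eta s+2s$. By Step 2,
\[
\E F_P(y)\le32s\omega-40s\omega+2s\cdot4\omega=0.
\]
This completes the recursion.

\emph{Step 4: duality.} Let $P\in\mP_m$, and let $X_P$ be $X\cap P$ with all bad cells $Q\subset P$ of levels $1,\dots,m$ removed. Choose $z_Q\in\operatorname{span}\mD_Q$ for every cell $Q\subset P$ of these levels. Put $Y=y+\sum z_Q$ and $\Sigma=\sum\|z_Q\|_Q$. By induction on $m$,
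\begin{align*}
\nu_P(y)&\le\Theta_m(\|Y\|_1+2\Sigma),\\
F_P(y)&\ge\|Y|_{X_P}\|_1-(\rho+\Theta_m-1)\|Y\|_1-2\Theta_m\Sigma.
\end{align*}
Indeed, take $z=z_P$ in the definitions, apply both inequalities to the cells of level $m-1$, and use $\Theta_m=\Theta_{m-1}+\eta_m\Theta_{m-1}$. For a bad cell the second inequality is trivial, because $X_P$ is empty.

Take $y=0$ and sum over $P\in\mP_h$. With $\kappa=\rho+80\sum\omega_m$ and $u$ as in (ii), we obtain
\[
\min_{\|w\|_\infty\le\kappa}\ip{u+w}Y=\ip uY-\kappa\|Y\|_1\le4
\]
for every $Y$ in the convex hull of the vectors $\pm\psi/\lambda_m$. By the minimax theorem, a single $w$ satisfies $\ip{u+w}Y\le4$ for all such $Y$. This is (ii).
\end{proof}

\subsection{Assigning levels to translations}
Write $z\in\{0,\dots,N-1\}$ as $z=\sum_{m=0}^rz_mW^m$, with $0\le z_m<W$ for $m<r$. A \emph{cell of level $\ell$} is obtained by fixing $z_r$ and the numbers $\lfloor z_m/R_\ell\rfloor$, $m<r$. These cells form nested partitions of $\Z_N$, and have at most $R_\ell^r$ points.

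A translate of $\iota(I^r\times\{0\})$ meets at most $2^{r+2}$ cells of level $\ell$. To see this, note that there are two cases for the reduction modulo $N$. In each case $z_r$ takes at most two values. Allowing for a carry, every other digit lies among $p_\ell+1\le R_\ell$ consecutive residues modulo $W$.

\begin{definition}
A \emph{test function of level $\ell$} is the restriction to a cell of level $\ell$ of a vector
\[
\sum_{x\in I^r}\sigma(x^2-y)\,e(x\cdot\lambda/p_\ell)\,\delta_{z+\iota(x,0)},\qquad z\in\Z_N,\quad y\in\F_{p_\ell}\setminus\{0\},\quad\lambda\in\F_{p_\ell}^r.
\]
For $S\subset\Z_N^2$ let $S_t=\{j:(t,j)\in S\}$. A translation $t$ is \emph{occupied} if $S_t\ne\emptyset$. It is \emph{$\ell$-resolved} if $|S_t|\le p_\ell^{1/4}$ and $|\theta_j-\theta_{j'}|>p_\ell^{-1/2}$ for all distinct $j,j'\in S_t$.
\end{definition}

Test functions are bounded by one, by \eqref{eq:inj}. Each cell carries at most $R_\ell^{3r+1}=R_\ell^{64}$ nonzero ones.

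\begin{proposition}\label{pr:levels}
Let $S$ be a random support of mean size $k\le cN$. With probability at least $1-\exp(-N^c)$, the occupied translations can be partitioned into sets $U_1,\dots,U_L$ such that, for every $\ell$:
\begin{enumerate}
\item each $t\in U_\ell$ is $\ell$-resolved;
\item each translate of $\iota(E_\ell)-\iota(E_\ell)$ contains at most $p_\ell$ points of $U_\ell$;
\item for each $u\in\C^N$ supported in $U_\ell+\iota(E_\ell)$ there is $w\in\C^N$ such that $\|w\|_\infty\le R_\ell^{-7}\|u\|_\infty$ and $|\ip{u+w}\psi|\le R_m^{r-7}\|u\|_\infty$ for every test function $\psi$ of every level $m>\ell$.
\end{enumerate}
\end{proposition}

\begin{proof}
The sets $S_t$ are independent. Call a random set $Y\subset\Z_N$ \emph{$\Gamma$-local} if, for each $z$, the event $z\in Y$ is determined by the $S_t$ with $t\in z+\Gamma$. In that case a greedy coloring splits $\Z_N$ into at most $|\Gamma|^2$ deterministic classes, within each of which the sets $z+\Gamma$ are disjoint. Within a class, the events $z\in Y$ are mutually independent.

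Let $H_\ell$ be the union, over $m\le\ell$, of $\pm\iota(E_m)$ and of all differences of two points lying in one cell of level $m$. This set is symmetric, contains zero, and has at most $R_\ell^{23}$ elements. Put $\Gamma_1=\{0\}$ and $\Gamma_{\ell+1}=\Gamma_\ell+4H_\ell$, where $4H_\ell$ is the fourfold sumset. Then
\[
|\Gamma_{\ell+1}|\le R_\ell^{100},\qquad|\Gamma_\ell|^2\le R_\ell^{1/5}.
\]
We define sets $V_1,\dots,V_{L+1}$ of occupied translations such that, for $\ell\le L$,
\begin{equation}\label{eq:V}
V_\ell\text{ is }\Gamma_\ell\text{-local},\qquad\Prob(t\in V_\ell)\le R_\ell^{-300}\quad\text{for all }t.
\end{equation}
Let $V_1$ consist of all occupied translations. It satisfies \eqref{eq:V} by the choice of $c$.

\emph{Bad cells.} Suppose that $V_1,\dots,V_\ell$ satisfy \eqref{eq:V}. The set $X_\ell=V_\ell+\iota(E_\ell)$ is $\Gamma_{\ell+1}$-local, and contains each point with probability at most $\rho=R_\ell^{-278}$. Apply Proposition \ref{pr:tree} to its intersection with each of the at most $R_\ell^{200}$ color classes. For the partitions we take the singletons and the cells of levels $m=\ell+1,\dots,L$. For $\mD_P$ we take the real and imaginary parts of the test functions. Thus, indexing by the level,
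\[
n_m=R_m^{21},\qquad K_m=2R_m^{64},\qquad\lambda_m=R_m^{13},\qquad\omega_m\le R_m^{-2}.
\]
Call a cell \emph{bad for $X_\ell$} if it is bad for at least one color. For a cell of level $m$ this has probability at most $R_\ell^{200}\exp(-R_m^4/128)\le\exp(-R_m)$.

\emph{The next set.} We put $t$ into $V_{\ell+1}$ in each of the following cases:
\begin{enumerate}[label={\upshape(\alph*)}]
\item $t\in V_\ell$ and $t$ is not $\ell$-resolved;
\item $t\in V_\ell$ and $|V_\ell\cap(t+4H_\ell)|>p_\ell$;
\item for some $m<\ell$ we have $t\in V_m$, and $t+\iota(E_m)$ meets a cell of level $\ell$ which is bad for $X_m$.
\end{enumerate}
A cell in (c) lies in $t+2H_\ell$, and $X_m$ is $(\Gamma_m+H_m)$-local. Hence $V_{\ell+1}$ is $\Gamma_{\ell+1}$-local.

Write $p=p_\ell$ and $R=R_\ell$. Since $\E|S_t|\le1$, we have $\Prob(|S_t|>p^{1/4})\le\exp(-p^{1/4})$. By Proposition \ref{pr:arith}(i), the probability that $S_t$ contains a pair with $|\theta_j-\theta_{j'}|\le p^{-1/2}$ is at most $Cp^{-d/2}$. For $\ell=L$ it is zero, because $p_L^{-1/2}<1/(2B)$.

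In case (b), one of at most $R^{1/5}$ color classes contains at least $\sqrt R$ points of $V_\ell\cap(t+4H_\ell)$. This has probability at most $R^{1/5}(R^{92}R^{-300})^{\sqrt R}$. Case (c) has probability at most $\sum_{m<\ell}|E_m|\exp(-R)$. Both bounds are less than $\exp(-p^{1/4})$.

For $\ell<L$ we conclude that
\[
\Prob(t\in V_{\ell+1})\le CR^{-d/2}\le(2R)^{-300000}\le R_{\ell+1}^{-300},
\]
which is \eqref{eq:V}. For $\ell=L$ we obtain
\[
\Prob(V_{L+1}\ne\emptyset)\le3N\exp(-p_L^{1/4})\le\exp(-N^c).
\]

\emph{The partition.} Assume $V_{L+1}=\emptyset$, and put $U_\ell=V_\ell\setminus\bigcup_{m>\ell}V_m$. No point of $U_\ell$ falls under (a) or (b) at step $\ell$. This gives (i) and (ii), since two points in a translate of $\iota(E_\ell)-\iota(E_\ell)$ differ by an element of $4H_\ell$.

By (c), applied at the later steps, the set $U_\ell+\iota(E_\ell)\subset X_\ell$ meets no cell which is bad for $X_\ell$. Given $u$ as in (iii) with $\|u\|_\infty=1$, split it according to the colors and into real and imaginary parts. Add the corrections supplied by Proposition \ref{pr:tree}(ii). Their sum $w$ satisfies
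\[
\|w\|_\infty\le2R_\ell^{200}\Big(R_\ell^{-278}+80\sum_{m>\ell}R_m^{-2}\Big)\le R_\ell^{-7},\qquad|\ip{u+w}\psi|\le16R_\ell^{200}R_m^{13}\le R_m^{r-7}.\qedhere
\]
\end{proof}

\subsection{Recovery at linear sparsity}
The rest of the argument is deterministic. Fix $S$ and $U_1,\dots,U_L$ as in Proposition \ref{pr:levels}. At level $\ell$, with $p=p_\ell$, we use the Dirichlet kernel
\[
\kappa(\theta)=p^{-D}\sum_{n\in I^D}e(-n\cdot\theta).
\]
It satisfies $\kappa(0)=1$, $\nabla\kappa(0)=0$ and $\nabla^2\kappa(0)=-\gamma p^2\,\mathrm{Id}$, where $\gamma=\frac{\pi^2}3(1-p^{-2})\ge1$. Moreover, for $|\alpha|\le3$,
\begin{equation}\label{eq:dir}
|\kappa(\theta)|\le1-\tfrac12\min\{1,p^2|\theta|^2\},\qquad p^{-|\alpha|}|\partial^\alpha\kappa(\theta)|\le C\min\{1,(p|\theta|)^{-1}\}.
\end{equation}
Both bounds reduce to one dimension, where the second follows by partial summation. For the first, use $|\kappa(\theta)|\le1/(2p|\theta|)$ when $|\theta|\ge1/p$. Otherwise use $\kappa(\theta)\ge0$ and $1-\cos(2\pi n\theta)\ge8n^2\theta^2$.

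For $\xi=(t,j)\in S$ with $t\in U_\ell$, let $\kappa_\xi(\theta)=\kappa(\theta-\theta_j)$, with the kernel of level $\ell$. Let $\Omega_\xi$ be the set of points of the torus which are at least as close to $\theta_j$ as to any $\theta_{j'}$ with $j'\in S_t$. It contains the ball of radius $1/p_\ell$ about $\theta_j$. Put $\delta=R_1^{-1/5}$.

\begin{proposition}\label{pr:approx}
For $\xi\in S$ let $(a_\xi,b_\xi)\in\C\times\C^D$ have entries of modulus at most one. There is $v\in\C^N$ with $\|v\|_\infty\le1$ such that $|f_t[v]|\le\delta$ for unoccupied $t$, and
\begin{equation}\label{eq:approx}
p_\ell^{-|\alpha|}\big|\partial^\alpha\big(f_t[v]-a_\xi\kappa_\xi-p_\ell^{-1}b_\xi\cdot\nabla\kappa_\xi\big)\big|\le\delta\quad\text{on }\Omega_\xi
\end{equation}
whenever $\xi=(t,j)\in S$, $t\in U_\ell$ and $|\alpha|\le2$.
\end{proposition}

\begin{proof}
Fix $\ell$ and write $p=p_\ell$, $E=E_\ell$. For $t\in U_\ell$ define
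\begin{gather*}
c_t(n)=\sum_{j\in S_t}\big(a_{(t,j)}-2\pi i\,b_{(t,j)}\cdot n/p\big)e(n\cdot\theta_j),\\
\Psi_t(\theta)=\frac1{|E|}\sum_{n\in E}c_t(n)e(-n\cdot\theta),\qquad u_t=p^{-4}\sum_{n\in E}\phi(n)c_t(n)\delta_{t+\iota(n)}.
\end{gather*}
Let $u=\sum_{t\in U_\ell}u_t$. By Proposition \ref{pr:levels}(ii), at most $p$ translations contribute to a given coordinate of $u$. By \eqref{eq:inj}, each contributes at most $p$ terms. Since $|c_t(n)|\le Cp^{1/4}$, we get $\|u\|_\infty\le1/p$.

Take $w$ from Proposition \ref{pr:levels}(iii) and put $v^\ell=u+w$, so that $\|v^\ell\|_\infty\le2/p$. We claim that
\begin{equation}\label{eq:level}
\big\|f_{t'}[v^\ell]-\one_{t'\in U_\ell}\Psi_{t'}\big\|_{C^2}\le p^{-1/2}\qquad\text{for all }t'\in\Z_N.
\end{equation}
We estimate the terms $f^m_{t'}[v^\ell]$ in three separate cases.

\emph{Case $m<\ell$.} By \eqref{eq:basic}, these terms contribute at most $Cp^{-1}\sum_{m<\ell}p_m^6\le p^{-0.9}$.

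\emph{Case $m>\ell$.} Differentiate $f^m_{t'}[v^\ell]$ at most twice, and fix the parameter $y$ in the sum over $E_m$. Expand the resulting wave in $x$ by Proposition \ref{pr:arith}(ii), and split the sum among at most $2^{r+2}$ cells. Each piece is an inner product of $v^\ell$ with a test function of level $m$. Therefore
\[
\|f^m_{t'}[v^\ell]\|_{C^2}\le Cp_m^{4-r}\,p_m^2\,(\log^rp_m)\,R_m^{r-7}p^{-1}\le p_m^{-1/2}p^{-1}.
\]
The sum over $m>\ell$ is at most $1/p$.

\emph{Case $m=\ell$.} By \eqref{eq:basic}, the vector $w$ contributes at most $Cp^{-2}$. For $t\in U_\ell$,
\[
f_{t'}^\ell[u_t](\theta)=\frac1{|E|}\sum_{\substack{n,n'\in E\\t+\iota(n)=t'+\iota(n')}}\phi(n)\phi(n')c_t(n)e(-n'\cdot\theta).
\]
Terms with $n=n'$ occur only if $t=t'$, and then they sum to $\Psi_t$.

For the other terms write $n=(x,y,\dots)$ and $n'=(x',y',\dots)$, and fix $y,y'$. By \eqref{eq:inj}, the constraint either has no solution or reads $x=x'+h$ for one integer vector $h\in(-p,p)^r$. In the latter case $x'$ ranges over a box. As $n\ne n'$, we have $(h,y)\ne(0,y')$, also after reducing $h$ modulo $p$. After at most two differentiations, the factor $c_t(n)e(-n'\cdot\theta)$ is a combination of waves in $x'$, with coefficients of absolute sum at most $Cp^{1/4}p^2$. By Proposition \ref{pr:arith}(iv), the terms with $n\ne n'$ have total $C^2$ norm at most
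\[
C|E|^{-1}\cdot p^2\cdot p^{9/4}\cdot p^{r/2}\log^rp\le p^{-7}.
\]
At most $p$ translations $t$ contribute, by Proposition \ref{pr:levels}(ii). This proves \eqref{eq:level}.

Now let $v=\sum_\ell v^\ell$. Then $\|v\|_\infty\le1$, and $\|f_t[v]-\Psi_t\|_{C^2}\le2p_1^{-1/2}$ for all $t$, where $\Psi_t=0$ for unoccupied $t$. It remains to describe $\Psi_t$ for $t\in U_\ell$. Replacing the average over $E$ by the average over $I^D$ turns $\Psi_t$ into
\[
\sum_{j\in S_t}\big(a_{(t,j)}\kappa_{(t,j)}+p^{-1}b_{(t,j)}\cdot\nabla\kappa_{(t,j)}\big).
\]
By Proposition \ref{pr:arith}(iii), this changes $p^{-|\alpha|}\partial^\alpha\Psi_t$ by at most $Cp^{-1/4}\log^Dp$. On $\Omega_\xi$, the centers other than that of $\kappa_\xi$ are at distance at least $p^{-1/2}/2$. By \eqref{eq:dir}, their terms contribute at most $Cp^{-1/4}$ in the same normalization. Adding these errors gives \eqref{eq:approx}.
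\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We work on the event of Proposition \ref{pr:levels}. Let $(s_\xi)_{\xi\in S}$ be arbitrary numbers of modulus at most one. For $\xi=(t,j)\in S$, with $p$ and $\gamma$ taken at the level of $t$, put
\[
(Jv)_\xi=\big(f_t[v](\theta_j),\,-(\gamma p)^{-1}\nabla f_t[v](\theta_j)\big).
\]
By \eqref{eq:approx}, the vector which Proposition \ref{pr:approx} assigns to the data $A=(a_\xi,b_\xi)_{\xi\in S}$ satisfies $\|Jv-A\|_\infty\le\delta$.

We iterate, starting with $A_0=(s_\xi,0)_{\xi\in S}$. Given $A_n$ with $\|A_n\|_\infty\le\delta^n$, let $v_n$ be $\delta^n$ times the vector assigned to $\delta^{-n}A_n$. Put $A_{n+1}=A_n-Jv_n$, so that $\|A_{n+1}\|_\infty\le\delta^{n+1}$. The sum $v=\sum_nv_n$ satisfies $\|v\|_\infty\le2$ and $Jv=A_0$. For unoccupied $t$ we have $|f_t[v]|\le2\delta$. Summing \eqref{eq:approx} and using \eqref{eq:dir}, we also get
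\[
p^{-|\alpha|}\big|\partial^\alpha(f_t[v]-s_\xi\kappa_\xi)\big|\le C\delta\quad\text{on }\Omega_\xi,\qquad|\alpha|\le2.
\]
The function $f_t[v]-s_\xi\kappa_\xi$ and its gradient vanish at $\theta_j$. By Taylor's formula, its modulus on $\Omega_\xi$ is at most $C\delta\min\{1,p^2|\theta-\theta_j|^2\}$. Together with \eqref{eq:dir}, this yields
\[
|f_t[v](\theta)|\le1-\tfrac14\min\{1,p^2|\theta-\theta_j|^2\}\qquad\text{for }\theta\in\Omega_\xi.
\]

For each occupied $t$, the sets $\Omega_{(t,j)}$, $j\in S_t$, cover the torus. By \eqref{eq:basic} and Proposition \ref{pr:arith}(i), the vector $v'=\|\tilde g\|_2\,v$ therefore satisfies
\[
\ip{v'}{g_\xi}=s_\xi\ \ (\xi\in S),\qquad|\ip{v'}{g_\xi}|\le1-\mu_0\ \ (\xi\notin S),\qquad\|v'\|_2\le2\sqrt N,
\]
where $\mu_0=1/(16B^2)$.

Finally, let $h=\hat x-x$ and take for $s_\xi$ the phases of $h$ on $S$. Expanding $\ip{\Phi_gh}{v'}$ and using $\|\Phi_gh\|_2\le2\eta$, we obtain
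\[
\|h_S\|_1\le(1-\mu_0)\|h_{S^c}\|_1+4\sqrt N\eta.
\]
Minimality of $\hat x$ gives $\|h_{S^c}\|_1\le\|h_S\|_1+2\|x_{S^c}\|_1$. Combining the two inequalities,
\[
\|h\|_1\le12\mu_0^{-1}\big(\|x_{S^c}\|_1+\sqrt N\eta\big).
\]
Since $12\mu_0^{-1}\le768N^{2/d}\le N^\varepsilon$, the theorem follows.
\end{proof}

\begin{remark}
The mutual coherence of $\Phi_g$ tends to one. Indeed, the computation in the case $m=\ell$ above gives $\|g^{(1)}\|_2^2\ge p_1^{-14}/2$, so $\|\tilde g\|_2$ is bounded below independently of $N$. By the pigeonhole principle, some $j\ne0$ has $|\theta_j|\le CN^{-1/D}$. For this $j$,
\[
\|M_j\tilde g-\tilde g\|_2\le CN^{-1/D}\sum_\ell p_\ell\|g^{(\ell)}\|_2\longrightarrow0.
\]
Thus a Gabor frame can reach the optimal order of sparsity while its coherence is asymptotically the worst possible. By Theorem \ref{th:log}(ii), a Gabor frame with coherence within a constant factor of the Welch bound never reaches that order.
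\end{remark}

\begin{thebibliography}{99}

\bibitem{BCJ} W.~U. Bajwa, R.~Calderbank and S.~Jafarpour, \emph{Why Gabor frames? Two fundamental measures of coherence and their role in model selection}, J. Commun. Netw. 12 (2010).

\bibitem{BLN} A.~Barvinok, S.~J. Lee and I.~Novik, \emph{Centrally symmetric polytopes with many faces}, Israel J. Math. 195 (2013).

\bibitem{BP} I.~Bojarovska and V.~Paternostro, \emph{Gabor fusion frames generated by difference sets}, arXiv:1507.01829.

\bibitem{CF} E.~J. Cand\`es and C.~Fernandez-Granda, \emph{Towards a mathematical theory of super-resolution}, Comm. Pure Appl. Math. 67 (2014).

\bibitem{C1} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong and W.~Liu, \emph{A linear sparsity guarantee on random supports for subsampled unitary matrices}, arXiv:2612.01557.

\bibitem{C2} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong and W.~Liu, \emph{A projection criterion for Gaussian phase transitions in basis pursuit}, arXiv:2612.44452.

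\bibitem{DT} D.~L. Donoho and J.~Tanner, \emph{Counting faces of randomly projected polytopes when the projection radically lowers dimension}, J. Amer. Math. Soc. 22 (2009).

\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut, \emph{Suprema of chaos processes and the restricted isometry property}, Comm. Pure Appl. Math. 67 (2014).

\bibitem{LV} Yu.~Lyubarskii and R.~Vershynin, \emph{Uncertainty principles and vector quantization}, IEEE Trans. Inform. Theory 56 (2010).

\bibitem{PR} G.~E. Pfander and H.~Rauhut, \emph{Sparsity in time-frequency representations}, J. Fourier Anal. Appl. 16 (2010).

\bibitem{PRT} G.~E. Pfander, H.~Rauhut and J.~Tanner, \emph{Identification of matrices having a sparse representation}, IEEE Trans. Signal Process. 56 (2008).

\bibitem{Sch} W.~M. Schmidt, \emph{Equations over Finite Fields: An Elementary Approach}, Lecture Notes in Math. 536, Springer, 1976.

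\bibitem{SV} K.~Schnass and P.~Vandergheynst, \emph{Dictionary preconditioning for greedy algorithms}, IEEE Trans. Signal Process. 56 (2008).

\bibitem{Tr} J.~A. Tropp, \emph{Norms of random submatrices and sparse approximation}, C. R. Acad. Sci. Paris, Ser. I 346 (2008), 1271--1274.

\end{thebibliography}

\end{document}
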